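# How many digits does trustworthy feature selection need? Optimal precision for LASSO and a dimension-free estimate of its condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that selects features from inexact data can be trusted only if it knows when it has read enough digits. For LASSO, Bastounis, Cucker and Hansen gave such an algorithm. It bounds their condition number $\mathscr C$ from above, and the precision it requires grows with $\mathscr C$, the dimensions, the size of the data and the regularisation parameter. We show that only $\mathscr C$ matters. A deterministic polynomial-time algorithm certifies the support from $\log_2\mathscr C+O(1)$ digits, with an absolute additive constant, and this is optimal at every well-posed input. It also determines $\mathscr C$ within an absolute constant factor, whereas any factor below $\sqrt{\pi/2}$ is NP-hard to achieve. Finally, for every open set of inputs, we find the exact optimal success probability of a randomised algorithm that is required to halt.

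## 1. Introduction

A list of selected features is useful only if it is determined by the data and not by the way the data were rounded. We study the price of this guarantee for the LASSO [18].

**Definition 1.1.** Fix a rational $\lambda>0$ and put $\mu=\lambda/2$. A *minimiser* for $(y,A)\in\mathbb R^m\times\mathbb R^{m\times N}$ is a minimiser of $\|Ax-y\|_2^2+\lambda\|x\|_1$. The *feature selection problem* asks for an element of
$$\Xi(y,A)=\{\operatorname{supp}(x): x\text{ is a minimiser for }(y,A)\}.$$

Distances between pairs are always measured in the entrywise maximum norm.

**Definition 1.2** ([2]). The *stability support* $\mathsf{stsp}(y,A)$ is the infimum of the distances from $(y,A)$ to pairs $(\tilde y,\tilde A)$ for which some element of $\Xi(\tilde y,\tilde A)$ differs from some element of $\Xi(y,A)$. The *condition number* is $\mathscr C=1/\mathsf{stsp}$. A pair is *well-posed* if $\mathscr C<\infty$, and *ill-posed* otherwise.

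**Remark 1.3 (Inexact input and trust).** An algorithm sees its input $(b,U)$ only through an oracle which, at level $n\ge1$, supplies an approximation with error at most $2^{-n}$. The *number of digits* read is the highest level queried. An algorithm is *trustworthy* if it never returns a wrong support, whatever the input and the oracle.

> *How many digits must a trustworthy algorithm read? Can it stop at that point in polynomial time, and report how well conditioned its input really is?*

### 1.1. Condition and precision

The main theorem of Bastounis, Cucker and Hansen [2, Theorem 2.1] provides a trustworthy algorithm that halts on well-posed inputs after reading
$$O\big(\log_2\max\{\lambda+\lambda^{-1},\,N,\,H,\,\mathscr C(b,U)\}\big)$$
digits. Here $m\le N$, and $H$ is the entrywise $\ell^1$ size of the data. The algorithm also returns a number $\eta\ge\mathscr C(b,U)$.

Both quantities can be far larger than necessary. The stopping rule of [2] forces $\eta>N^4$, and more than $4\log_2N$ digits, on every input. Yet for $m=1$ one has $\mathscr C(0,0)=\mu^{-1/2}$ for all $N$.

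### 1.2. Two kinds of hardness

The same theorem treats open sets that contain an ill-posed pair. On such a set, it shows that no halting randomised algorithm can guarantee a success probability above $1/2$. This barrier comes from a lack of information, and we determine it exactly. Estimating $\mathscr C$ meets a second barrier, classical NP-hardness, which is present even for exact data.

## 2. Main Result

Write $a_j$ for the columns of $A$, and put
$$\Lambda=\lambda+\lambda^{-1},\qquad M(y,A)=\max\{\|y\|_\infty,\|A\|_{\max},1\},\qquad W(y,A)=2m\Lambda M(y,A).$$
All minimisers for $(y,A)$ have the same residual $r=y-Ax$. Let $J(y,A)=\{j:|a_j^Tr|=\mu\}$ and
$$\mathcal A(y,A)=\{S:\ |S|\le m,\ \operatorname{supp}(x)\subseteq S\subseteq J(y,A)\text{ for some minimiser }x\}.$$

**Theorem 2.1.**

1. *There is a trustworthy deterministic algorithm $\Gamma$ that halts exactly on the well-posed inputs $(b,U)$. On these it reads at most*
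$$\max\{1,\ \log_2\mathscr C(b,U)+39\}$$
*digits. Its bit cost is polynomial in $m$, $N$, $\log M(b,U)$, $\log(2+\mathscr C(b,U))$ and the bit size of $\lambda$. Conversely, on every well-posed input, with the oracle that rounds to nearest, every trustworthy algorithm reads at least $\log_2\mathscr C(b,U)-1$ digits before halting.*

2. *When it halts, $\Gamma$ also returns a number $\eta$ with*
$$\mathscr C(b,U)\le\eta\le2^{39}\,\mathscr C(b,U).$$
*For each fixed $\lambda$ and $1\le c<\sqrt{\pi/2}$, it is NP-hard to compute $\eta$ with $\mathscr C\le\eta\le c\,\mathscr C$, even for well-posed rational inputs given exactly.*

3. *Let $\Omega$ be a nonempty open set of inputs and let $k=\max_{\Omega}|\mathcal A|$. Among randomised algorithms that halt almost surely on $\Omega$, the best worst-case probability of returning an element of $\Xi$ is exactly $1/k$, and it is attained. For each such algorithm and each $\epsilon>0$, there are a well-posed rational input in $\Omega$ and an oracle for it on which the success probability is at most $1/k+\epsilon$. We have $k\ge2$ if and only if $\Omega$ contains an ill-posed pair. For the whole space, $k=\sum_{j=0}^{\min(m,N)}\binom Nj$.*

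The constants $39$ and $2^{39}$ have not been optimised. Their significance is that they do not depend on $m$, $N$, $\lambda$ or the data.

The algorithm $\Gamma$ uses semidefinite programming, and we do not claim for it the cubic cost in $N$ stated in [2]. The following variant keeps the cost of the algorithm of [2]. It still has leading term $\log_2\mathscr C$ and an estimate linear in $\mathscr C$.

**Theorem 2.2.** *Let $m\le N$ and $W=W(b,U)$. There is a trustworthy algorithm $\Gamma_0$ that halts exactly on the well-posed inputs, reads at most $\log_2\mathscr C+7\log_2W+10$ digits, and returns $\eta$ with $\mathscr C\le\eta\le2^{10}W^7\mathscr C$. Per digit, it solves one rational LASSO problem and performs $O(N^3)$ further arithmetic operations, as in one round of the algorithm of [2].*

**Remark 2.3 (Randomisation).** On the whole space, part (3) says that no halting algorithm has a better guarantee than a uniform guess among all supports of size at most $m$. For $m=N=1$ we have $k=2$. Hence the range "$p>1/2$" for the failure probability in [2, Theorem 2.1(3)] should be read as $p<1/2$, which is what is proved there.

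### 2.1. Connection to previous work

*Condition of LASSO:* The problem, the condition number and the strategy of refining the input until a certificate succeeds come from [2], which builds on [4]. The sequel [3] studies random data and fixed precision. We know of no earlier polynomial-time dimension-free estimate of $\mathscr C$.

*Precision and condition estimation:* The aim of combining efficiency with nearly minimal data precision is due to Renegar [17]; see also Filipowski [9]. Freund and Vera [10] showed that estimating the distance to ill-posedness of a conic system is easy or hard depending on the norms. The entrywise distance of a square matrix to singularity is NP-hard to compute [16], and Hartman and Hladík [11] approximate it by semidefinite programming. That distance is the reciprocal of one $\infty\to1$ norm. For LASSO the same perturbation enters both the primal and the dual equations, which adds a nonconvex quadratic constraint.

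*Borrowed tools:* Proposition 6.1 is a two-sided relative of the Oettli–Prager theorem [15], with a rank-two perturbation of the kind used by Kahan, Parlett and Jiang [12]. We use the Alon–Naor algorithm [1]. Lemma 7.1 is an algorithmic substitute for Auerbach's lemma, and the greedy choice in Lemma 7.3 is modelled on column pivoting [8].

*Lower bounds:* Our reduction starts from the hardness theorem of Briët, Regev and Saket [7], in the form given in [5]. A different sensitivity measure, the Lipschitz constant of a parametric quadratic program, is shown to be hard to approximate in [14]. The indistinguishability arguments in parts (1) and (3) are standard; compare [3, 4, 6].

## 3. An example – Failure of first-order sensitivity

**Example 3.1.** Let $m=N=2$, $a_1=Te_1$, $a_2=0$ and $y=(T+\mu/T)e_1$, with $T$ large. The minimiser is $(1,0)$ and the residual is $r=(\mu/T)e_1$. The margins protecting the support are $x_1=1$ and $\mu\pm a_2^Tr=\mu$. Their derivatives with respect to the data are $O(1/T)$, so linearisation predicts a stability support of order $T$.

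However, add $\sqrt\mu\,e_2$ to both $y$ and $a_2$. The minimiser is unchanged and $a_2^Tr$ becomes $\mu$. By Lemma 5.1 below, $\mathsf{stsp}(y,A)\le\sqrt\mu$. Thus linearisation is wrong by an unbounded factor, even in fixed dimension.

## 4. Preliminaries on the computational model

As in [2], $\lambda$ is known exactly, and the answers at level $n$ are rationals of bit size $O(n+\log M)$. The *rounding oracle* rounds each entry to a nearest multiple of $2^{-n}$. Its error is at most $2^{-n-1}$, so it has the following property.

**(R)** Its answers at levels $1,\dots,n$ are also valid for every pair within $2^{-n-1}$ of the input.

In the lower bounds of parts (1) and (3), an algorithm may be any adaptive rule for querying and answering, computable or not. A randomised algorithm also depends measurably on a random seed that is independent of the input.

A *sign vector* has entries $\pm1$, and we set $\mathsf{sgn}(0)=1$. We write $\|D\|_{p\to q}$ for operator norms and $\mathbf 1$ for a vector of ones. We use three published results.

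**(T1)** [13] A rational convex quadratic program can be solved exactly in polynomial time. This includes LASSO with rational data.

**(T2)** [1] Given a rational matrix $D$, one can find in deterministic polynomial time sign vectors with $\sigma^TD\sigma'\ge0.03\|D\|_{\infty\to1}$. We use the weaker constant $1/36$. If $D$ is positive semidefinite, then by Cauchy–Schwarz one of the two vectors satisfies $\sigma^TD\sigma\ge\frac1{36}\max_{\|u\|_\infty\le1}u^TDu$.

**(T3)** [5, Theorem 3.1 with $r=1$] For each $\epsilon>0$ it is NP-hard to distinguish the following two cases for a rational symmetric $m\times m$ matrix $D$. In the first, $D\sigma=\sigma$ for some sign vector $\sigma$. In the second, $\|Dv\|_1\le(\sqrt{2/\pi}+\epsilon)\sqrt m\,\|v\|_2$ for all $v$.

## 5. Standard facts and the conditioning of LASSO

The following facts are classical; see [19] and [2, §5].

**(L1)** Minimisers exist and share one residual $r$. They satisfy $\|r\|_2\le\|y\|_2$ and $\|x\|_1\le\|y\|_2^2/\lambda$.

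**(L2)** A vector $x$ with residual $r$ is a minimiser if and only if $|a_j^Tr|\le\mu$ for all $j$, and $a_j^Tr=\mu\,\mathsf{sgn}(x_j)$ whenever $x_j\ne0$.

Call a minimiser with support $S$ *regular* if the column submatrix $A_S$ is injective and $|a_j^Tr|<\mu$ for all $j\notin S$. The next lemma is essentially contained in [2, §§6–7].

**Lemma 5.1.** *A pair is well-posed if and only if it has a regular minimiser, and the minimiser is then unique. The ill-posed pairs form a nonempty closed set, and $\mathsf{stsp}$ is the distance to this set. The support and the signs of the minimiser are constant on the open ball of radius $\mathsf{stsp}(y,A)$ about $(y,A)$. Finally, $\mathsf{stsp}\le M+\Lambda\le W$.*

Let $\mathcal R_S$ be the open set of well-posed pairs with support $S$. The family $\mathcal A$ records which of these sets meet at a point.

**Proposition 5.2.** *For every pair $\iota$:*

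*(a) $S\in\mathcal A(\iota)$ if and only if $\iota$ lies in the closure of $\mathcal R_S$;*

*(b) $\mathcal A(\iota)\cap\Xi(\iota)\neq\varnothing$;*

*(c) $|\mathcal A(\iota)|\ge2$ if and only if $\iota$ is ill-posed.*

## 6. A dimension-free characterisation of the condition number

Fix a well-posed pair $(y,A)$ with support $S$, and put $\varrho=\mathsf{stsp}(y,A)$ and $W=W(y,A)$. Changing the signs of columns preserves supports and distances. We may therefore assume that the nonzero part $x^0\in\mathbb R^S$ of the minimiser is positive. Let $r^0$ be the residual, and put
$$B=A_S,\qquad G=B^TB,\qquad P=I-BG^{-1}B^T.$$
If $S=\varnothing$, then $P=I$ and all terms containing $B$ or $G$ are omitted.

For $z=(p,q)\in\mathbb R^m\times\mathbb R^{\{0,\dots,N\}}$ define
$$x(z)=x^0-G^{-1}B^Tp+G^{-1}q_S,\qquad r(z)=r^0-Rz,\qquad Rz=Pp+BG^{-1}q_S. \tag{6.1}$$
Then $(x(z),r(z))$ is the unique solution of
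$$r=y-Bx-p,\qquad B^Tr=\mu\mathbf 1-q_S. \tag{6.2}$$
Let $\bar x(z)\in\mathbb R^{\{0,\dots,N\}}$ equal $1$ at index $0$, $x(z)$ on $S$, and $0$ elsewhere. Put
$$t(z)=\mathbf 1^T\bar x(z),\qquad \phi(z)=r(z)^Tp-\bar x(z)^Tq.$$
When (6.1) is substituted into $\phi$, the terms bilinear in $p$ and $q$ cancel. Since $PB=0$, what remains is the concave quadratic
$$\phi(z)=(r^0)^Tp-\bar x(0)^Tq-\|Rz\|_2^2. \tag{6.3}$$

The *margins* are the nonconstant affine functions
$$x_i(z)\quad(i\in S),\qquad \mu\pm\big(a_j^Tr(z)+q_j\big)\quad(j\in\{1,\dots,N\}\setminus S).$$
They are all positive at $z=0$.

A matrix $E$ with columns $E_0,\dots,E_N\in\mathbb R^m$ defines a perturbed pair $\iota_E=(\tilde y,\tilde A)$ by $\tilde y=y-E_0$ and $\tilde a_j=a_j+E_j$. We say that $E$ *realises* $z$ if
$$E\bar x(z)=p,\qquad E^Tr(z)=q.$$
This forces $\phi(z)=0$. By (6.2), the pairs $(x(z),r(z))$ with $z$ realised by $E$ are exactly the solutions of
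$$r=\tilde y-\tilde A_Sx,\qquad \tilde A_S^Tr=\mu\mathbf 1. \tag{6.4}$$
For such $z$ we have $a_j^Tr+q_j=\tilde a_j^Tr$. If $\|E\|_{\max}<\varrho$, then by Lemma 5.1 the regular minimiser for $\iota_E$ gives the only solution of (6.4). This proves:

**(S)** If $\|E\|_{\max}<\varrho$, then $E$ realises exactly one point, and all margins are positive there.

Call $z$ a *witness* if $\phi(z)=0$, $t(z)>0$, $r(z)\neq0$ and some margin vanishes at $z$. Its *value* is
$$\beta(z)=\frac{2\|p\|_\infty}{t(z)}+\frac{\|q\|_\infty}{\|r(z)\|_1}.$$

**Proposition 6.1.** *(a) Every witness satisfies $\beta(z)\ge\varrho$.*

*(b) Some $E$ with $\|E\|_{\max}=\varrho$ realises a witness $z^*=(p^*,q^*)$ such that, with $t^*=t(z^*)$ and $\rho^*=\|r(z^*)\|_1$,*
$$\|p^*\|_\infty\le\varrho t^*,\qquad \|q^*\|_\infty\le\varrho\rho^*,\qquad 1\le t^*\le W^3,\qquad W^{-2}\le\rho^*\le W.$$
*In particular, $\varrho\le\inf\beta\le3\varrho$.*

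Minimising $\beta$ is nonconvex, because of the equation $\phi=0$ and because $\|r\|_1$ has to be large. Our main technical result is that both difficulties cost only a constant factor. Put $K=10^{11}$.

**Proposition 6.2.** *There is a deterministic polynomial-time procedure $\mathsf{Test}$ that takes any rational pair $(y,A)$ and a rational $\delta>0$, and answers "far" or "near". If it answers "far", then $\mathsf{stsp}(y,A)>\delta$. If it answers "near", then $\mathsf{stsp}(y,A)\le K\delta$.*

If powers of $W$ may be lost, a closed formula suffices.

**Proposition 6.3.** *Let $d$ be the least of $1/(4\Lambda)$ and the numbers $\ell(0)/\|\nabla\ell\|_1$, where $\ell$ runs over the margins. Then $W^{-3}d\le\varrho\le W^4d$.*

## 7. Proofs of the stated results

### 7.1. Proofs of Lemma 5.1 and Proposition 5.2

*Proof of Lemma 5.1.* Let $x$ be a regular minimiser with support $S$ and signs $s$. The formula $x_S=(A_S^TA_S)^{-1}(A_S^Ty-\mu s)$ is continuous in the data. By (L2), it defines a regular minimiser with the same support and signs for all nearby pairs. A regular minimiser is unique: by (L1) and (L2), any other minimiser is supported in $S$ and has the same image under $A_S$. Hence the pair is well-posed.

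Now suppose that a minimiser $x$ is not regular. If $A_S$ has a nontrivial kernel, move $x$ along it until a coordinate first vanishes. By (L2) this gives a minimiser with smaller support. If instead $a_j^Tr=\mu s_j$ with $j\notin S$ and $s_j=\pm1$, then $x+\epsilon s_je_j$ is a minimiser for $(y+\epsilon s_ja_j,A)$ for every $\epsilon>0$. In both cases $\mathsf{stsp}=0$.

So the well-posed pairs form an open set on which support and signs are locally constant. They are therefore constant on any ball that avoids the ill-posed pairs. On the other hand, two different supports occur in every neighbourhood of an ill-posed pair. This identifies $\mathsf{stsp}$ with the distance to the ill-posed set.

Finally, zero is a minimiser for $(0,0)$ but not for $(\Lambda e_1,\Lambda e_1e_1^T)$. Both pairs lie within $M+\Lambda$ of $(y,A)$. ∎

*Proof of Proposition 5.2.* Write $\iota=(y,A)$ and $s_j=a_j^Tr/\mu$ for $j\in J(\iota)$.

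(a) Suppose that pairs in $\mathcal R_S$ converge to $\iota$. Then $|S|\le m$ by regularity. Their minimisers are bounded by (L1). Any limit point $x$ is a minimiser for $\iota$ with $\operatorname{supp}(x)\subseteq S\subseteq J(\iota)$.

Conversely, let $S$ and $x$ be as in the definition of $\mathcal A(\iota)$. For $j\in S$, the hyperplane $\{a:a^Tr=\mu s_j\}$ misses the origin, so each of its nonempty relatively open subsets spans $\mathbb R^m$. Since $|S|\le m$, we can choose, one at a time, linearly independent vectors $a_j'$ in these hyperplanes within $\epsilon$ of $a_j$. For $j\notin S$ put $a_j'=(1-\epsilon)a_j$. Set
$$x'=x+\epsilon\sum_{j\in S}s_je_j,\qquad y'=r+A'x'.$$
Then $x'$ is a regular minimiser for $(y',A')$ with support $S$, and $(y',A')\to\iota$ as $\epsilon\to0$.

(b) Take a minimiser $x$ whose support $S$ has least cardinality. As in the previous proof, $A_S$ is injective. Thus $|S|\le m$ and $S\in\mathcal A(\iota)$.

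(c) Keep this $x$ and $S$. If $\iota$ is well-posed, then $\mathcal A(\iota)=\{S\}$. Otherwise $x$ is not regular, so there is some $j\in J(\iota)\setminus S$. If $|S|<m$, then $S\cup\{j\}\in\mathcal A(\iota)$.

If $|S|=m$, choose $v\in\ker A$ supported in $S\cup\{j\}$ with $v_j=s_j$. Since $\sum_is_iv_i=r^TAv/\mu=0$, some $i\in S$ has $s_iv_i<0$. Move $x$ in the direction $v$ until a coordinate in $S$ first vanishes. The result is a minimiser whose support contains $j$ and has at most $m$ elements. ∎

### 7.2. Proofs of Propositions 6.1 and 6.3

*Proof of Proposition 6.1.* (a) Write $t,r,\bar x$ for the values at $z$. Put $\theta=r^Tp/t$, which equals $\bar x^Tq/t$ because $\phi(z)=0$. Define
$$E=\frac{p\mathbf 1^T}{t}+\frac{\mathsf{sgn}(r)\,(q-\theta\mathbf 1)^T}{\|r\|_1}.$$
Then $E\bar x=p$ and $E^Tr=q$. As $|\theta|\le\|r\|_1\|p\|_\infty/t$, we have $\|E\|_{\max}\le\beta(z)$. A margin vanishes at $z$, so (S) gives $\|E\|_{\max}\ge\varrho$.

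(b) Choose $E$ with $\|E\|_{\max}=\varrho$ and $\iota_E$ ill-posed. As $\theta\uparrow1$, the minimisers for $\iota_{\theta E}$ have a limit point $x\ge0$. It is a minimiser for $\iota_E$, is supported in $S$, and solves (6.4).

If $\tilde A_S$ has a nontrivial kernel, we move $x$ along it, keeping all these properties, until a coordinate in $S$ is zero. If $\tilde A_S$ is injective, then, as $x$ is not regular, either a coordinate in $S$ is zero or $|\tilde a_j^Tr|=\mu$ for some $j\notin S$. In each case a margin vanishes at the corresponding point $z^*$ realised by $E$.

Since $x\ge0$, we have $t^*=\|\bar x(z^*)\|_1\ge1$. The bounds on $p^*$ and $q^*$ follow from the definition of realisation. The entries of $\iota_E$ have modulus at most $2M+\Lambda\le W/m$. Hence (L1) gives $\rho^*\le W$ and $t^*\le1+\Lambda W^2\le W^3$.

Some column satisfies $|\tilde a_j^Tr|=\mu$: take any $j\in S$ or, if $S=\varnothing$, the index of the vanishing margin. Since $\mu\ge1/(2\Lambda)\ge1/W$, it follows that $\rho^*\ge W^{-2}$. ∎

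*Proof of Proposition 6.3.* The number $\ell(0)/\|\nabla\ell\|_1$ is the $\ell^\infty$ distance from $0$ to $\{\ell=0\}$. Hence $d\le\|z^*\|_\infty\le W^3\varrho$.

If $d=1/(4\Lambda)$, then $\varrho\le W\le W^4d$. Otherwise there is a point $z$ with $\|z\|_\infty=d$ at which one margin vanishes and none is negative. Write $x=x(z)\ge0$ and $r=r(z)$, and note that $d\le\min\{\mu/2,1\}$.

As above, $|a_j^Tr+q_j|=\mu$ for some $j$. Thus $\|r\|_1\ge\mu/(2M)\ge1/(2W)$. By (6.2),
$$\tfrac\mu2\|x\|_1\le x^TB^Tr=(y-p-r)^Tr\le\tfrac14\|y-p\|_2^2\le mM^2,$$
so $\|x\|_1\le W^2/2$.

Put $E_j=q_j\,\mathsf{sgn}(r)/\|r\|_1$ for $j\ge1$, and $E_0=p-\sum_{j\in S}x_jE_j$. Then $\|E\|_{\max}\le(1+W^3)d\le W^4d$. The matrix $E$ realises $z$ once $q_0$ is replaced by $E_0^Tr$, and this replacement changes no margin. Now apply (S). ∎

### 7.3. A subroutine for finding zeros of a concave quadratic

**Lemma 7.1.** *Given a rational subspace $Y\subseteq\mathbb R^n$ of dimension $k\le5$, one can compute in polynomial time:*

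- *sign vectors $f_1,\dots,f_k$ such that $\|v\|_1\le(2^k-1)\max_i|f_i^Tv|$ for all $v\in Y$;*
- *a projection $Q$ onto $Y^\perp$, not necessarily orthogonal, with $\|Q\|_{\infty\to\infty}\le2^k$.*

*Proof.* The case $k=0$ is trivial. Otherwise take $0\ne v_1\in Y$, put $f_1=\mathsf{sgn}(v_1)$, and obtain $f_2,\dots,f_k$ recursively from $Y'=Y\cap f_1^\perp$.

Write $v\in Y$ as $\alpha v_1+v'$ with $v'\in Y'$, and let $F=\max_i|f_i^Tv|$. Then $\|\alpha v_1\|_1=|f_1^Tv|\le F$, and so $|f_i^Tv'|\le2F$ for all $i$. Hence $\|v\|_1\le F+2(2^{k-1}-1)F=(2^k-1)F$.

In particular $v\mapsto(f_i^Tv)_i$ is a bijection from $Y$ to $\mathbb R^k$. For $u\in\mathbb R^n$, let $Zu\in Y$ be defined by $f_i^TZu=f_i^Tu$ for all $i$. Then $Z$ is a projection onto $Y$ with $\|Z\|_{1\to1}\le2^k-1$. Take $Q=I-Z^T$. ∎

A *system* consists of bounds $|z_i|\le b_i$ on all coordinates, with $b_i>0$, and at most three conditions $|g_j(z)|\le c_j$, with $g_j$ affine and $c_j\ge0$. Its *relaxation* is obtained by multiplying all $b_i$ and $c_j$ by $145$. Equations, where $c_j=0$, are thus preserved.

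**Lemma 7.2.** *There is a polynomial-time procedure $\mathsf{Zero}$ that takes a rational system and a rational concave quadratic $\phi$. It returns either nothing or a zero of $\phi$ satisfying the relaxation. It returns a zero whenever some zero of $\phi$ satisfies the system. The coordinates of the output lie in a real extension of $\mathbb Q$ of degree at most two.*

*Proof.* Rescale the coordinates and add variables $s_j$ with $g_j(z)=c_js_j$. The system becomes $\mathcal H\cap[-1,1]^n$ and its relaxation becomes $\mathcal H\cap[-145,145]^n$, where $\mathcal H$ is defined by at most three affine equations.

Use (T1) to maximise $\phi$ over the system. If the system is infeasible or the maximum $V$ is negative, return nothing. Otherwise let $z_+$ be a maximiser, and write
$$\phi(z_++w)=V-g^Tw-w^TDw,\qquad D\succeq0.$$
Lemma 7.1 gives a projection $Q$ onto $\mathcal H-z_+$ with $\|Q\|_{\infty\to\infty}\le8$. Let $\sigma$ be the sign vector given by (T2) for $Q^TDQ$. Put
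$$w_1=4Q\,\mathsf{sgn}(Q^Tg),\qquad w_2=\pm18\,Q\sigma,$$
with the sign chosen so that $g^Tw_2\ge0$. Both segments $[z_+,z_++w_i]$ lie in the relaxation. If $\phi(z_++w_i)\le0$ for some $i$, solve an equation of degree at most two and return a zero on that segment. Otherwise return nothing.

Suppose that a zero $z_++w$ satisfies the system. Then $Qw=w$, $\|w\|_\infty\le2$ and $g^Tw+w^TDw=V$. If $g^Tw\ge V/2$, then
$$g^Tw_1=4\|Q^Tg\|_1\ge2g^Tw\ge V.$$
Otherwise $w^TDw\ge V/2$, and
$$w_2^TDw_2\ge\frac{18^2}{36\cdot4}\,w^TDw\ge V.$$
So $\phi(z_++w_i)\le0$ for some $i$. ∎

### 7.4. Measuring the residual with eighteen functionals

We return to the setting of Section 6, with rational data. The next lemma will let us replace the nonconvex requirement that $\|r\|_1$ be large by one linear condition from a short list.

**Lemma 7.3.** *In polynomial time one can compute sign vectors $\sigma_1,\dots,\sigma_4\in\mathbb R^m$, a set $\mathcal F=-\mathcal F$ of at most $18$ sign vectors containing them, and a number $\hat\Theta$, with the following properties. Write $\|v\|_{\mathcal F}=\max_{f\in\mathcal F}f^Tv$. There are $\kappa,\Theta\ge0$ such that:*

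*(a) $\Theta/36\le\hat\Theta\le\Theta\le4/\varrho$;*

*(b) $\kappa\|\alpha\|_1\le2400\,\big\|P\sum_i\alpha_i\sigma_i\big\|_2$ for all $\alpha\in\mathbb R^4$;*

*(c) for all $z=(p,q)$,*
$$\|Rz\|_1\le32\Big(\Theta\|q\|_\infty+\|Rz\|_{\mathcal F}+\kappa\min\{\|Rz\|_2,\ \kappa\|p\|_\infty\}\Big).$$

*Proof.* (a) By Lemma 7.1, compute a projection $Q$ of $\mathbb R^S$ onto $\{x^0,G^{-1}\mathbf 1\}^\perp$ with $\|Q\|_{\infty\to\infty}\le4$. Put $\Theta=\|BG^{-1}Q\|_{\infty\to1}$ and obtain $\hat\Theta$ from (T2). If $S=\varnothing$, both numbers are zero.

Let $\|u\|_\infty<\varrho$. By (S), the matrix $u\mathbf 1^T$ realises a point $z$ with $x(z)>0$. Here $p=t(z)u$, and $q$ is a multiple of $\mathbf 1$. For $\xi$ in the range of $Q$, (6.1) therefore gives
$$\xi^Tx(z)=-t(z)\,u^TBG^{-1}\xi.$$
Since $\|x(z)\|_1<t(z)$, we get $|u^TBG^{-1}\xi|\le\|\xi\|_\infty$. Taking the supremum over $u$ yields $\varrho\|BG^{-1}\xi\|_1\le\|\xi\|_\infty$. Hence $\varrho\Theta\le4$.

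(b) Start with $P_1=P$. Given the orthogonal projection $P_i$, put $\kappa_i=\|P_i\|_{\infty\to2}$, and use (T2) to find a sign vector with $\|P_i\sigma_i\|_2\ge\kappa_i/6$. Let $P_{i+1}$ be the orthogonal projection onto $\operatorname{range}(P_i)\cap\sigma_i^\perp$. Then $\kappa_1\ge\dots\ge\kappa_4=:\kappa$.

If $\kappa=0$, claim (b) is trivial, so suppose $\kappa>0$. Let $w=\sum_i\alpha_i\sigma_i$. Since $P_i\sigma_j=0$ for $j<i$ and $\|P_iw\|_2\le\|Pw\|_2$,
$$\frac{\kappa_i}{6}|\alpha_i|\le\|Pw\|_2+\kappa_i\sum_{j>i}|\alpha_j|.$$
So the numbers $T_i=\|Pw\|_2/\kappa+\sum_{j\ge i}|\alpha_j|$ satisfy $T_i\le7T_{i+1}$. Then $T_1\le2401\,T_5$, which is (b).

(c) Split $Rz=v+e$, where
$$v=(P-P_4)p+BG^{-1}(I-Q)q_S,\qquad e=P_4p+BG^{-1}Qq_S.$$
The vector $v$ lies in a fixed subspace of dimension at most $3+2$. Let $\mathcal F$ consist of the sign vectors that Lemma 7.1 gives for this subspace, the $\sigma_i$, and their negatives. Then
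$$\|Rz\|_1\le31\|v\|_{\mathcal F}+\|e\|_1\le31\|Rz\|_{\mathcal F}+32\|e\|_1.$$
By duality $\|P_4\|_{2\to1}=\kappa$, so $\|e\|_1\le\kappa\|P_4p\|_2+\Theta\|q\|_\infty$. Finally, $\|P_4p\|_2\le\kappa\|p\|_\infty$ and $\|P_4p\|_2\le\|Pp\|_2\le\|Rz\|_2$. ∎

### 7.5. Proof of Proposition 6.2

Let $\mathcal G$ be the set of integer powers of $291/290$ in $[10^{-6}W^{-2},W^4]$. It has $O(\log W)$ elements. Every $u\in[10^{-6}W^{-2},2W^3]$ can be *rounded up* to some $\hat u\in\mathcal G$ with $u\le\hat u\le\frac{291}{290}u$.

For a margin $\ell$, numbers $\tau,\nu\in\mathcal G$ and $f\in\mathcal F$, consider two systems. Both contain the conditions
$$\ell(z)=0,\qquad |t(z)-\tau|\le\tau/290.$$
They are completed, respectively, by
$$\|p\|_\infty\le\delta\tau,\qquad\|q\|_\infty\le\delta\nu, \tag{I}$$
$$\|p\|_\infty\le10^8\delta\tau,\qquad\|q\|_\infty\le10^8\delta\nu,\qquad|f^Tr(z)-\nu|\le\nu/290. \tag{II}$$
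Either relaxation implies $\tau/2\le t(z)\le3\tau/2$. The relaxation of (II) also implies $\|r(z)\|_1\ge\nu/2$.

**Procedure $\mathsf{Test}(y,A,\delta)$.**

1. Compute a minimiser. If it is not regular, answer "near".
2. Normalise the signs as in Section 6 and apply Lemma 7.3. If $K\delta\hat\Theta\ge4$, answer "near".
3. Run $\mathsf{Zero}$ with the quadratic (6.3) on all systems (I) and (II). If some output is a witness of value at most $K\delta$, answer "near".
4. Otherwise answer "far".

#### 7.5.1. Cost, and correctness of "near"

There are $O(N\log^2W)$ calls to $\mathsf{Zero}$, all on data of polynomial bit size. Comparisons in a quadratic extension of $\mathbb Q$ can be made exactly in polynomial time. So the total cost is polynomial.

The answer "near" implies $\mathsf{stsp}(y,A)\le K\delta$. This follows from Lemma 5.1 in step 1, from Lemma 7.3(a) in step 2, and from Proposition 6.1(a) in step 3.

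#### 7.5.2. Correctness of "far"

Suppose, for a contradiction, that the answer is "far" although $\varrho\le\delta$. Take $z^*,t^*,\rho^*$ from Proposition 6.1(b), and let $\ell$ be a margin that vanishes at $z^*$.

**Step 1: a first zero.** Round $t^*$ and $\rho^*$ up to $\tau$ and $\nu$. Then $z^*$ satisfies system (I). So $\mathsf{Zero}$ returns a point $z_1=(p_1,q_1)$ with $\phi(z_1)=0$ and
$$\ell(z_1)=0,\qquad \tfrac12t^*\le t(z_1)\le2t^*,\qquad\|p_1\|_\infty\le146\,\delta t^*,\qquad\|q_1\|_\infty\le146\,\delta\rho^*. \tag{7.1}$$
If $\|r(z_1)\|_1\ge\rho^*/200$, then $z_1$ is a witness of value at most $(584+29200)\delta$, and the answer would have been "near". Hence
$$\|r(z_1)\|_1<\rho^*/200. \tag{7.2}$$

**Step 2: a zero whose residual is visible to $\mathcal F$.** We claim that there exists $z_2=(p_2,q_2)$ with $\ell(z_2)=\phi(z_2)=0$ and
$$\begin{gathered}\tfrac12t^*\le t(z_2)\le2t^*,\qquad\|p_2\|_\infty\le2\cdot10^5\,\delta t^*,\qquad\|q_2\|_\infty\le150\,\delta\rho^*,\\ \rho^*/480000\le\|r(z_2)\|_{\mathcal F}\le(1+\sqrt m)\rho^*.\end{gathered} \tag{7.3}$$
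Only the existence of $z_2$ is needed; the procedure does not compute it.

Put $\Delta=(\Delta p,\Delta q)=z_1-z^*$. Then
$$\|\Delta p\|_\infty\le150\,\delta t^*,\qquad\|\Delta q\|_\infty\le150\,\delta\rho^*,\qquad0.995\,\rho^*\le\|R\Delta\|_1\le2\rho^*.$$
Apply Lemma 7.3(c) to $\Delta$. One of the three terms in the bracket must be at least $\rho^*/100$.

*Case 1: $\Theta\|\Delta q\|_\infty\ge\rho^*/100$.* Then $\delta\hat\Theta\ge1/540000$, and step 2 of the procedure would have answered "near". So this case does not occur.

*Case 2: $\|R\Delta\|_{\mathcal F}\ge\rho^*/100$.* By (7.2), $\|r(z^*)\|_{\mathcal F}\ge\rho^*/200$. Take $z_2=z^*$.

*Case 3: $\kappa h\ge\rho^*/200$, where $h=\frac12\min\{\|R\Delta\|_2,\kappa\|\Delta p\|_\infty\}$.* Here $\kappa>0$ and $0<h\le\rho^*$. We move into the region $\phi>0$ along the chord $[z^*,z_1]$, and return to $\phi=0$ in a direction that $\mathcal F$ detects.

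Since $\phi$ vanishes at both ends of the chord, (6.3) gives
$$\phi(z^*+\theta\Delta)=\theta(1-\theta)\|R\Delta\|_2^2.$$
So some point $z'$ of the chord has $\phi(z')=h^2$. By convexity, $z'$ satisfies the conditions (7.1), and $\|r(z')\|_1\le\rho^*$.

Choose $0\neq\alpha\in\mathbb R^4$ such that, with $w=\sum_i\alpha_i\sigma_i$, the vector $(w,0)$ is orthogonal to $\nabla\ell$, $\nabla t$ and $\nabla\phi(z')$. This is possible because these are three homogeneous linear conditions on four unknowns. By Lemma 7.3(b) we have $Pw\ne0$, so we may scale $\alpha$ to make $\|Pw\|_2=h$. The same lemma then gives
$$\|w\|_\infty\le\|\alpha\|_1\le2400\,h/\kappa\le1200\|\Delta p\|_\infty\le180000\,\delta t^*.$$

The two points $z_\pm=z'\pm(w,0)$ have the same values of $\ell$, $t$ and $q$ as $z'$. They satisfy
$$\phi(z_\pm)=h^2-\|Pw\|_2^2=0,\qquad r(z_\pm)=r(z')\mp Pw.$$
Since $\pm\sigma_i\in\mathcal F$, we have $h^2=w^TPw\le\|\alpha\|_1\|Pw\|_{\mathcal F}$. Therefore
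$$\max_\pm\|r(z_\pm)\|_{\mathcal F}\ge\|Pw\|_{\mathcal F}\ge\frac{\kappa h}{2400}\ge\frac{\rho^*}{480000}.$$
Also $\|r(z_\pm)\|_1\le\rho^*+\sqrt m\,h$. So one of $z_\pm$ satisfies (7.3), which proves the claim.

**Step 3: a witness is found.** By (7.3) and Proposition 6.1(b), we can round $t(z_2)$ and $\|r(z_2)\|_{\mathcal F}$ up to elements $\tau,\nu\in\mathcal G$. Choose $f\in\mathcal F$ with $f^Tr(z_2)=\|r(z_2)\|_{\mathcal F}$. Then
$$\|p_2\|_\infty\le4\cdot10^5\,\delta\tau,\qquad\|q_2\|_\infty\le7.2\cdot10^7\,\delta\nu,$$
so $z_2$ satisfies system (II). On this system $\mathsf{Zero}$ therefore returns a zero satisfying the relaxation. That zero is a witness of value at most
$$(4+2)\cdot145\cdot10^8\,\delta<K\delta.$$
This contradicts the answer "far". ∎

### 7.6. Proof of Theorem 2.1, parts (1) and (2), and of Theorem 2.2

#### 7.6.1. The algorithms

**Algorithm $\Gamma$.**

1. For $n=1,2,\dots$, read the approximation $(y,A)$ at level $n$ and put $\delta=2^{1-n}$. Leave the loop when $\mathsf{Test}(y,A,\delta)$ answers "far".
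2. Keep this $(y,A)$. While $\mathsf{Test}(y,A,2\delta)$ answers "far", double $\delta$.
3. Return the support of the minimiser for $(y,A)$, and $\eta=2/\delta$.

Write $\varrho=\mathsf{stsp}(y,A)$. By Lemma 5.1,
$$|\mathsf{stsp}(b,U)-\varrho|\le2^{-n}. \tag{7.4}$$
If the first loop ends, then $\varrho>2^{1-n}$. So $(b,U)$ is well-posed and has the same support as $(y,A)$. Thus $\Gamma$ is trustworthy and never halts on an ill-posed input.

If $2^n\ge2^{38}\mathscr C(b,U)$, then (7.4) gives $\varrho\ge(2^{38}-1)2^{-n}>K\,2^{1-n}$. The answer "near" is then impossible. This proves the bound on the number of digits.

Since $\varrho\le W(y,A)$, step 2 ends after $O(n+\log W)$ doublings. At that point $\delta<\varrho\le2K\delta$ and $2^{-n}\le\delta/2$. By (7.4),
$$\delta/2<\mathsf{stsp}(b,U)\le(2K+\tfrac12)\delta.$$
Hence $\mathscr C\le\eta\le(4K+1)\mathscr C\le2^{39}\mathscr C$. The cost bound follows from Proposition 6.2.

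To obtain $\Gamma_0$, replace $\mathsf{Test}$ by the following rule: answer "far" exactly when the computed minimiser is regular and $d>W(y,A)^3\delta$. By Proposition 6.3, this rule has the guarantees of $\mathsf{Test}$ with $K$ replaced by $W(y,A)^7\le2^7W(b,U)^7$. The argument above then gives the bounds of Theorem 2.2.

Checking regularity and computing $d$ need one Gaussian elimination and a bounded number of matrix products, hence $O(N^3)$ operations. Since $d<1$, step 2 makes at most $n$ doublings, each at constant cost.

#### 7.6.2. The lower bound on the number of digits

Suppose that a trustworthy algorithm, given the rounding oracle for a well-posed $(b,U)$, returns $S$ after reading $n$ digits. Suppose also that $\mathsf{stsp}(b,U)<2^{-n-1}$.

Then the open ball of radius $2^{-n-1}$ about $(b,U)$ contains an ill-posed pair. By Proposition 5.2, it also contains a well-posed pair whose support is not $S$. By (R), the same answers are valid for that pair, and on it the output $S$ is wrong. This contradiction shows that $n\ge\log_2\mathscr C(b,U)-1$.

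#### 7.6.3. NP-hardness

Take $D$ as in (T3), with $\epsilon$ small, and let $P$ be the orthogonal projection onto $\ker(D-I)$. Put
$$\Pi=\|P\|_{\infty\to1}=\max_{\sigma\in\{\pm1\}^m}\sigma^TP\sigma.$$
In the first case of (T3), $\Pi=m$. In the second, the inequality $\|P\sigma\|_2^2\le\|P\sigma\|_1=\|DP\sigma\|_1$ gives $\Pi\le(\sqrt{2/\pi}+\epsilon)^2m$. Instances with $P=0$ or $P=I$ can be decided directly, so we exclude them. Then $1\le\operatorname{tr}P\le\Pi\le m$.

Let $s=\dim\ker P$, and let the columns of $B$ be a rational basis of $\ker P$. Fix a small rational constant $\gamma>0$. Scale $B$ up until, for both $G^{-1}=(B^TB)^{-1}$ and $BG^{-1}$, the sum of the moduli of the entries is at most $\theta:=\gamma/m^2$. Define
$$A=[B\ \ 0]\in\mathbb Q^{m\times m},\qquad y=B\mathbf 1+\mu BG^{-1}\mathbf 1.$$
This construction takes polynomial time. The vector $(\mathbf 1,0)$ is a regular minimiser, so Section 6 applies with $x^0=\mathbf 1$ and $\|r^0\|_1\le\mu\theta$. Below, implied constants depend only on $\lambda$.

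Let $z$ be realised by some $E$ with $\|E\|_{\max}\le\sqrt\mu$, and put $X=\|\bar x(z)\|_1+\|r(z)\|_1$. From (6.1),
$$\|x(z)-\mathbf 1\|_1\le\theta\sqrt\mu\,X,\qquad\|r(z)+Pp\|_1\le\theta(\mu+\sqrt\mu\,X).$$
Also $\|Pp\|_1\le m\sqrt\mu\,\|\bar x(z)\|_1$. Together these give $X=O(m^2+m\theta X)$, and so $X=O(m^2)$ when $\gamma$ is small. Hence, for any constant $\xi\in(0,1)$, we can choose $\gamma=\gamma(\xi,\lambda)$ so that all such $z$ satisfy
$$\|x(z)-\mathbf 1\|_1\le\xi,\qquad\|r(z)+Pp\|_1\le\xi. \tag{7.5}$$

For an upper bound on $\varrho$, let $\sigma$ attain $\Pi$ and let $0<\delta<\min\{\varrho,\sqrt\mu\}$. The point realised by $E=\delta\sigma\mathbf 1^T$ has $p=\delta t(z)\sigma$. Apply (S) to the margins of a zero column of $A$. With (7.5), this gives
$$\mu>\delta|\sigma^Tr(z)|\ge\delta^2(s+1-\xi)\Pi-\xi\sqrt\mu.$$
Since $(s+1)\Pi\ge2$, for small $\xi$ this inequality fails when $\delta$ is near $\sqrt\mu$. Therefore $\varrho<\sqrt\mu$, and
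$$\varrho^2(s+1-\xi)\Pi\le\mu+\xi\sqrt\mu.$$

For a lower bound, apply (7.5) to the witness $z^*$ of Proposition 6.1(b). It shows that $x(z^*)>0$, so the vanishing margin belongs to a zero column $j$. Thus
$$\mu=|q_j^*|\le\varrho\rho^*\le\varrho^2(s+1+\xi)\Pi+\xi\sqrt\mu.$$

The two bounds give
$$\mathscr C(y,A)=(1+O(\xi))\sqrt{(s+1)\Pi/\mu}.$$
For $c<\sqrt{\pi/2}$ and sufficiently small $\epsilon$ and $\xi$, an estimate of $\mathscr C$ within a factor $c$ therefore separates the two cases of (T3). ∎

### 7.7. Proof of Theorem 2.1, part (3)

*No algorithm exceeds $1/k$.* Choose $\iota\in\Omega$ with $|\mathcal A(\iota)|=k$, and run the algorithm with the rounding oracle for $\iota$. It halts almost surely. So there is an $n$ such that it queries a level above $n$ with probability at most $\epsilon$. Some $S\in\mathcal A(\iota)$ is returned with probability at most $1/k$.

By Proposition 5.2(a), the open set $\mathcal R_S\cap\Omega$ contains a rational pair $\iota'$ within $2^{-n-1}$ of $\iota$. Answer queries up to level $n$ as before, and higher queries by rounding $\iota'$. By (R), this is an oracle for $\iota'$. The two runs coincide on every seed for which no level above $n$ is queried. Since $\Xi(\iota')=\{S\}$, the success probability on $\iota'$ is at most $1/k+\epsilon$.

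*An algorithm attaining $1/k$.* Let $\iota\in\Omega$ be the input. At level $n$, list all $S$ for which $\mathcal R_S$ meets the closed ball of radius $2^{1-n}$ about the current approximation. By (L2) and Lemma 5.1, each $\mathcal R_S$ is semialgebraic over $\mathbb Q$. The list is therefore computable by Tarski's decision procedure. Stop as soon as the list has at most $k$ members, and return one of them uniformly at random.

The balls are neighbourhoods of $\iota$ that shrink to $\iota$. By Proposition 5.2(a), the list always contains $\mathcal A(\iota)$, and equals it for large $n$. So the algorithm stops. By Proposition 5.2(b), it succeeds with probability at least $1/k$.

*The value of $k$.* The criterion for $k\ge2$ is Proposition 5.2(c). Finally, let $y=\mu e_1$ and $a_j=e_1$ for all $j$. Then zero is a minimiser and $J(y,A)=\{1,\dots,N\}$. So $\mathcal A(y,A)$ consists of all sets of size at most $m$. ∎
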